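\documentclass{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[titletoc,title]{appendix}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mythm}{Theorem}
\newtheorem{appxthm}{Theorem}[section]
\newcommand{\bydef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\diag}{diag}

\title{Certifying Spiking Dictionary Learning by Rectified Currents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \textit{spiking network with top-down feedback} can perform both steps of online dictionary learning with neurons that see only local data. Its spike rates approximate a sparse code, and the contrast between two runs approximates the learning gradients. Lin and Tang proved this in 2018. Their argument truncates the spike rates at an auxiliary level, builds matching slack variables, and follows the resulting errors through the KKT conditions. We show that this construction can be dropped. At every instant, the \textit{rectified average current} exactly minimizes a coding objective with an explicit linear penalty, and two balance identities determine that penalty. The complete proof takes little more than a page, uses the original assumptions and no outside result, and gives an $O(1/t)$ error bound. A separate argument shows that the currents are bounded, as the original work had to assume, whenever inhibition dominates feedback entrywise.
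\end{abstract}

\section{Introduction}

Neurons that inhibit one another can solve an optimization problem simply by running. The locally competitive algorithm (LCA) \cite{rozell} and its spiking version \cite{shapero,tld} compute sparse codes in this way, and they suit parallel hardware in which each neuron keeps its own weights. Learning the dictionary on such hardware is harder, because the gradient involves a reconstruction error that no single neuron holds.

We are concerned with the solution of Lin and Tang \cite{lt}, which develops a proposal of Lin \cite{lin}. They add feedback from the coding neurons to the input neurons and run the network twice, with the feedback off and on. Their main result has two parts. The spike rates approach exact sparse codes for a slightly changed penalty, even with feedback and with inexact lateral weights. The difference between the two runs then supplies the gradients. These are Theorems 2 and 3 of \cite{lt}, stated rigorously there as Theorems B.4 and B.5. Both rest on their Theorem 1, which relates spike rates to average currents.

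In this work, we prove all three theorems directly from the neuron model. To certify that a non-negative code is optimal, one needs a non-negative slack vector that vanishes on the support of the code. The positive and negative parts of any vector form such a pair. Taking that vector to be the average current gives the code and its certificate together.

\subsection{Related Work}

An analysis of the feedback network has to settle two points:
\begin{itemize}
\setlength{\itemsep}{0pt}
\item Which equations do the time averages satisfy approximately?
\item Why is an approximate solution of these equations close to an exact sparse code?
\end{itemize}

The closest line of work is \cite{tld,lin,lt}. Tang, Lin and Davies \cite{tld} settled the first point for networks without feedback. We take from them the balance identity for the potential and the distinction between neurons that fire finitely and infinitely often. They also suggest the thresholded average current as a numerical read-out, mirroring the activation function of \cite{rozell}. Lin \cite{lin} derived the gradient identities at equilibrium, and we use the same algebra. Lin and Tang \cite{lt} settled the second point by truncation. Theirs is the only earlier proof of the full result that we know.

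A second line of work treats related spiking models. Chou, Chung and Lu \cite{ccl} obtain convergence rates for instantaneous synapses with Gram-matrix weights. Zhang, Yu and Zheng \cite{zyz} use neurons with a refractory period and a floor on the potential. Xiao et al.\ \cite{xiao} and Oh and Lee \cite{oh} relate spike rates to rectified fixed-point equations, with convergence under a contraction condition. The network of \cite{lt} is not assumed to have any of these properties.

Two classical ideas also enter. Encoding a complementary pair by the two parts of one vector is the device behind normal maps \cite{robinson}. Regarding a computed answer as the exact answer to a nearby problem, as \cite{lt} already does, is backward error analysis \cite{wilkinson}.

\subsection{Contributions}

The main simplification is to use the rectified current as the exact solution whose existence the theorem asserts. Optimality then follows from expanding a square, at every time and without any hypothesis on the dynamics. The truncation level, the error vectors attached to it and the KKT conditions are no longer needed. The relation between rates and currents is likewise reduced to one identity.

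The shorter proof also gives more: errors of order $1/t$, a formula for the changed penalty, and the gradient identities without an assumption on the gaps between spikes. Independently of that proof, we give a condition on the weights that keeps the currents bounded, a question left open in \cite[Section 3.3]{lt}.

\section{Background}

\subsection{Integrate-and-Fire Neurons and Their Time Averages}

Neuron $i$ has a bias $\beta_i$, a threshold $\theta_i>0$, a \textit{current} $\mu_i(t)$ and a \textit{potential} $\rho_i(t)$. The potential starts below $\theta_i$ and integrates the current. On reaching $\theta_i$ it returns to $0$, and the neuron spikes. A spike of neuron $j$ adds $J_{ij}$ to $\mu_i$, which otherwise relaxes to $\beta_i$ at unit rate. Let $\sigma_i$ be the sum of Dirac masses at the spike times of neuron $i$, finitely many in each bounded interval. With $\Theta=\diag(\theta_i)$ and right-continuous states, the model reads
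\begin{equation}
\label{eq:model}
\dot{\bb\mu}=\bb\beta-\bb\mu+J\bb\sigma,\qquad
\dot{\bb\rho}=\bb\mu-\Theta\bb\sigma .
\end{equation}
Let $n_i(t)$ count the spikes of neuron $i$ in $(0,t]$. The average currents and spike rates are
\[
\vv u(t)\bydef\frac1t\int_0^t\bb\mu(r)\,dr,\qquad \vv a(t)\bydef\frac{\vv n(t)}{t}.
\]
We use the two standing assumptions of \cite[Appendix B.1]{lt}. They are in force in Theorems B.4 and B.5 of that paper, whose proofs invoke its Theorem B.1.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item[(A1)] There is a $C$ with $\|\bb\mu(t)\|_\infty\le C$ for all $t$.
\item[(A2)] There is an $L$ such that consecutive spikes of a neuron are at most $L$ apart. A neuron may fall silent forever, or never fire.
\end{itemize}
Inequalities between vectors or matrices are entrywise. We write $\vv y^{\pm}=\max(\pm\vv y,\vv 0)$, so that $\vv y=\vv y^+-\vv y^-$ and the two parts have disjoint supports. The symbol $O(1/t)$ denotes a quantity of norm at most $c/t$ for all large $t$, with $c$ independent of $t$.

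\begin{mythm}
\label{thm:one}
The time averages satisfy $\vv u=\bb\beta+J\vv a+O(1/t)$ and $\vv u^+=\Theta\vv a+O(1/t)$.
\end{mythm}

Statements in the main text are kept brief. Appendix~\ref{app:proofs} gives each with its exact hypotheses and its proof.

\subsection{Feedback Network and Locality}

The network of \cite{lt} has $M$ input neurons and $N$ coding neurons. They are joined by feedforward weights $F$, lateral weights $-W$ and feedback weights $\gamma B$, where $0\le\gamma<1$; see Appendix~\ref{app:network}. Put $\gamma^c=1-\gamma$. For this network, $\vv u_\gamma$, $\vv a_\gamma$ and $\Theta$ refer to the coding layer, while $\vv v_\gamma$ and $\vv b_\gamma$ are the average currents and spike rates of the input layer. Set
\[
H\bydef W+\Theta,\qquad \vv e_\gamma\bydef\vv u_\gamma-\Theta\vv a_\gamma .
\]
A quantity is \textit{local} to a neuron if it depends only on that neuron's states, threshold and incoming weights, and on the spikes it receives.

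\section{Dictionary Learning}

Fix an image $\vv x\in\mathbb R^M_{\ge0}$, a dictionary $D\in\mathbb R^{M\times N}_{\ge0}$, a number $\lambda_1>0$ and $S=\diag(\vv s)$ with all $s_i>0$. An iteration of online learning first solves
\begin{equation}
\label{eq:coding}
\min_{\vv y\ge\vv 0}\ \tfrac12\|\vv x-D\vv y\|_2^2+\lambda_1\|S\vv y\|_1 .
\end{equation}
It then moves $D$ against the gradient $(D\vv y-\vv x)\vv y^T$ at the solution $\vv y$, and applies a weight decay that is already local. We take the two steps in turn.

\subsection{Sparse Coding -- Certifying $\vv a$}

A neuron that has fallen silent keeps a small positive spike rate at every finite time, so $\vv a_\gamma(t)$ generally has the wrong support. We therefore define a code and a penalty from the average current:
\begin{equation}
\label{eq:certificate}
\hat{\vv a}(t)\bydef\Theta^{-1}\vv u_\gamma^+(t),\qquad
\lambda_1\hat{\vv s}(t)\bydef D^T\bigl(\vv x-D\hat{\vv a}(t)\bigr)+\vv u_\gamma^-(t)/\gamma^c .
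\end{equation}

\begin{mythm}
\label{thm:two}
Suppose $F^T=B=D$ and $H$ is near $D^TD$. For large $t$, the vector $\hat{\vv a}(t)$ solves Problem~\eqref{eq:coding} exactly with $\hat{\vv s}(t)$ in place of $\vv s$. Moreover $\hat{\vv s}(t)$ is near $\vv s$, and $\vv a_\gamma(t)=\hat{\vv a}(t)+O(1/t)$.
\end{mythm}

The exact solution is itself local, since neuron $i$ obtains $\hat a_i$ from its own average current and threshold.

\subsection{Dictionary Adjustment -- Recovering the Gradients}

Read a run with $\gamma=0$ at time $t$, and a run with $\gamma=\kappa\in(0,1)$ at time $t'$. The learning signals of \cite{lt} are
\begin{equation}
\label{eq:signals}
\vv g_D\bydef\vv b_\kappa(t')-\vv b_0(t),\qquad
\vv g_H\bydef\kappa^cH\bigl(\vv a_0(t)-\vv a_\kappa(t')\bigr)+\kappa^c\vv e_0(t)-\vv e_\kappa(t').
\end{equation}

\begin{mythm}
\label{thm:three}
Up to errors $O(1/t+1/t')$, we have $\vv g_D=\kappa(B\vv a_\kappa-\vv x)$ and $\vv g_H=\kappa(H-FB)\vv a_\kappa$.
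\end{mythm}

The rates are bounded, by (A1) and Theorem~\ref{thm:one}. Theorems~\ref{thm:two} and~\ref{thm:three} therefore give
\[
\kappa^{-1}\vv g_D\,\vv a_\kappa^T=(D\hat{\vv a}-\vv x)\hat{\vv a}^T+O(1/t+1/t'),
\]
where $\hat{\vv a}=\hat{\vv a}(t')$ comes from the second run. This is the dictionary gradient at an exact sparse code. Each entry on the left involves only the rates at the two ends of one connection, so it is local. To the same accuracy, $\kappa^{-1}\vv g_H\vv a_\kappa^T$ is the gradient in $H$ of $\frac12\|(H-FB)\vv a_\kappa\|_2^2$ with $\vv a_\kappa$ held fixed. Its $i$-th row is local to coding neuron $i$.

\subsection{Discussions}

\textbf{Bounded currents.}
Appendix~\ref{app:bounded} proves (A1) whenever $\gamma FB\le\delta H$ for some $\delta\in[0,1)$. This covers consistent weights $H=FB$ at every $\gamma<1$. For such weights Theorem~\ref{thm:three} needs no assumption on the trajectory. In Theorem~\ref{thm:two}, (A2) remains an assumption, as it is in \cite{lt}.

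\textbf{Meaning of the rate.}
The constant in Theorem~\ref{thm:two} depends on the network parameters, the initial state, $C$, $L$ and the spike counts of the neurons that fall silent. It describes a given run and is not an a priori bound on running time.

\textbf{Scope.}
Like the theorems of \cite{lt}, these results concern one learning iteration. They make no claim about the convergence of the sequence of dictionaries.

\section{Conclusion}

We have reproved the coding and gradient guarantees of Lin and Tang from two balance identities and the expansion of a square. The average current holds both a code, in its positive part, and the certificate for that code, in its negative part. Using it directly shortens the proof and makes the error rate and the changed penalty explicit.

\appendix
\appendixpage

\section{Detailed Description of the Network}
\label{app:network}

The matrices $F\in\mathbb R^{N\times M}$, $B\in\mathbb R^{M\times N}$ and $W\in\mathbb R^{N\times N}$ are non-negative, and $W$ has zero diagonal. No symmetry of $W$ is assumed. Coding neurons have thresholds $\theta_i$ and input neurons have threshold $1$. With the coding layer listed first, the network is Equation~\eqref{eq:model} with
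\begin{equation}
\label{eq:blocks}
\bb\beta=\gamma^c\begin{bmatrix}-\lambda_1\vv s\\ \vv x\end{bmatrix},\qquad
J=\begin{bmatrix}-W&F\\ \gamma B&0\end{bmatrix}.
\end{equation}
We allow any initial state with potentials below threshold and non-negative input currents. This includes a start from rest, where $\bb\mu(0)=\bb\beta$ and $\bb\rho(0)=\vv 0$, and a second run that inherits the state of the first.

An input neuron has non-negative bias and receives only excitation, so its current stays non-negative. Its potential thus decreases only when reset to $0$. In particular, \textit{the input potentials are bounded}.

\section{Proof of Theorems}
\label{app:proofs}

\subsection{Theorem 1: balance and rectification}

\begin{appxthm}
\label{thm:balance}
In any network \eqref{eq:model}, (A1) implies $\vv u=\bb\beta+J\vv a+O(1/t)$. If (A2) also holds, then $\vv u^+=\Theta\vv a+O(1/t)$.
\end{appxthm}

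\begin{proof}
Integrating \eqref{eq:model} over $(0,t]$ gives
\begin{equation}
\label{eq:balance}
t(\vv u-\bb\beta-J\vv a)=\bb\mu(0)-\bb\mu(t),\qquad
t(\vv u-\Theta\vv a)=\bb\rho(t)-\bb\rho(0).
\end{equation}
The first identity proves the first claim. By the second,
\begin{equation}
\label{eq:max}
t(u_i^+-\theta_ia_i)=\max\{\rho_i(t)-\rho_i(0),\ -\theta_in_i(t)\}.
\end{equation}
Both entries are bounded above, so it suffices that one is bounded below. If the neuron fires finitely often, the second is. Otherwise, from its first spike on, its latest reset lies at most $L$ in the past, and $\rho_i(t)\ge-CL$.
\end{proof}

Now take the network \eqref{eq:blocks} and assume only (A1). Since the input potentials are bounded, \eqref{eq:balance} gives $\vv b_\gamma=\vv v_\gamma+O(1/t)$. The two block rows of the first claim become
\begin{align}
\vv b_\gamma&=\gamma^c\vv x+\gamma B\vv a_\gamma+O(1/t),\label{eq:b}\\
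\vv e_\gamma&=-\gamma^c\lambda_1\vv s-H\vv a_\gamma+F\vv b_\gamma+O(1/t)
=\gamma^c(F\vv x-\lambda_1\vv s)-(H-\gamma FB)\vv a_\gamma+O(1/t).\label{eq:e}
\end{align}

\subsection{Theorem 2: the rectified current as an exact code}

Part (iii) below is \cite[Theorem B.4]{lt}. Here $\|\Delta_H\|_1$ is the largest $\ell_1$-norm of a row of $\Delta_H$. Appendix~\ref{app:reading} explains this convention and the correction of a misprinted factor.

\begin{appxthm}
\label{thm:coding}
Let $F^T=B=D$ and $\gamma\in[0,1)$, and write $H=D^TD+\lambda_1\gamma^c\Delta_H$. Define $\hat{\vv a}(t)$ and $\hat{\vv s}(t)$ by \eqref{eq:certificate}, and put $\hat S=\diag(\hat{\vv s}(t))$.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item[(i)] For every $t>0$, $\hat{\vv a}$ minimizes $f(\vv y)=\frac12\|\vv x-D\vv y\|_2^2+\lambda_1\hat{\vv s}^T\vv y$ over $\vv y\ge\vv 0$.
\item[(ii)] Under (A1) and (A2), $\hat{\vv a}=\vv a_\gamma+O(1/t)$ and $\hat{\vv s}=\vv s+\Delta_H\vv a_\gamma+O(1/t)$.
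\item[(iii)] Suppose further that $4\|\Delta_H\|_1\|\vv a_\gamma(t)\|_\infty<\min_is_i$ for all large $t$. Given $\epsilon>0$, for all sufficiently large $t$ we have $\|\vv a_\gamma-\hat{\vv a}\|_\infty<\epsilon$ and $\|S-\hat S\|_\infty<\min_is_i/2$, and $\hat{\vv a}$ solves Problem~\eqref{eq:coding} with $\hat S$ in place of $S$.
\end{itemize}
\end{appxthm}

\begin{proof}
We drop the subscript $\gamma$.

(i) By \eqref{eq:certificate}, $\nabla f(\hat{\vv a})=\vv u^-/\gamma^c$, which is orthogonal to $\hat{\vv a}=\Theta^{-1}\vv u^+$. Expanding the square, for $\vv y\ge\vv 0$,
\[
f(\vv y)-f(\hat{\vv a})=\tfrac12\|D(\vv y-\hat{\vv a})\|_2^2+\vv y^T\vv u^-/\gamma^c\ \ge\ 0 .
\]

(ii) Theorem~\ref{thm:balance} gives $\hat{\vv a}=\vv a+O(1/t)$ and $\vv u^-=\vv u^+-\vv u=-\vv e+O(1/t)$. Since $H-\gamma FB=\gamma^c(D^TD+\lambda_1\Delta_H)$, Equation~\eqref{eq:e} says that
\[
\vv u^-/\gamma^c=\lambda_1(\vv s+\Delta_H\vv a)-D^T(\vv x-D\vv a)+O(1/t).
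\]
Adding $D^T(\vv x-D\hat{\vv a})$ to both sides gives $\lambda_1\hat{\vv s}=\lambda_1(\vv s+\Delta_H\vv a)+O(1/t)$.

(iii) The hypothesis gives $\|\Delta_H\vv a\|_\infty<\min_is_i/4$, so both estimates follow from (ii). All $\hat s_i$ are then positive. Hence $\hat{\vv s}^T\vv y=\|\hat S\vv y\|_1$ for $\vv y\ge\vv 0$, and (i) completes the proof.
\end{proof}

\subsection{Theorem 3: subtracting the two runs}

The next theorem contains \cite[Theorem B.5]{lt}. It requires neither (A2) nor any relation among $F$, $B$ and $H$.

\begin{appxthm}
If both runs satisfy (A1), then the signals \eqref{eq:signals} satisfy
\[
\|\vv g_D-\kappa(B\vv a_\kappa(t')-\vv x)\|_\infty+\|\vv g_H-\kappa(H-FB)\vv a_\kappa(t')\|_\infty=O(1/t+1/t').
\]
In particular, both terms are below any given $\epsilon>0$ once $t$ and $t'$ are large enough.
\end{appxthm}

\begin{proof}
Up to $O(1/t+1/t')$, Equations~\eqref{eq:b} and~\eqref{eq:e} give
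\[
\vv b_\kappa-\vv b_0=\kappa(B\vv a_\kappa-\vv x),\qquad
\kappa^c\vv e_0-\vv e_\kappa=-\kappa^cH\vv a_0+(H-\kappa FB)\vv a_\kappa .
\]
Adding $\kappa^cH(\vv a_0-\vv a_\kappa)$ to the second identity leaves $\kappa(H-FB)\vv a_\kappa$ on the right.
\end{proof}

This finishes the proof of the main result. Nothing above depends on the remaining appendices.

\section{Comparisons with Prior Work}

\subsection{Comparison of the proofs}

Table~\ref{tab:compare} lists the steps that differ. The elimination of the input layer and the subtraction of the two runs follow \cite{lin,lt}.

\begin{table}[h]
\centering
\begin{tabular}{|p{2.6cm}|p{6.6cm}|p{5.4cm}|}
\hline
& Lin and Tang \cite[Appendix B]{lt} & This work\\ \hline
Averaging & Differential equation for $\vv u$, with $\dot{\vv u}\to\vv 0$ & State equations integrated once\\ \hline
Rectification & Separate limit arguments for silent and active neurons, with sign cases and a lower bound on active rates & One entry of the maximum \eqref{eq:max} is bounded below\\ \hline
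Exact code & Rates truncated at a level $\tau$, currents altered to match & $\Theta^{-1}\vv u^+$\\ \hline
Error control & Perturbations of rates, currents and slacks, with $\tau$ and the time chosen together & One $O(1/t)$ substitution\\ \hline
Optimality & KKT conditions with generalized gradients & Expansion of a square\\ \hline
\end{tabular}
\caption{The two proofs, step by step.}
\label{tab:compare}
\end{table}

\subsection{Comparison of the hypotheses}
\label{app:reading}

On two points of notation we follow the proof of \cite[Theorem B.4]{lt}. First, its statement prints the factor in front of $\Delta_H$ as $(\lambda_1\gamma^c)^{-1}$, while its proof computes with $\lambda_1\gamma^c$. Second, it leaves $\|\Delta_H\|_1$ undefined, and its proof needs $\|\Delta_H\vv y\|_\infty\le\|\Delta_H\|_1\|\vv y\|_\infty$. Our row norm is the least constant with this property, so Theorem~\ref{thm:coding} also covers the entrywise $\ell_1$-norm.

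No strength is lost, because the statement is false with the printed factor, and also with the largest column sum as the norm. Take $\gamma=0$, $D=I$ and all $s_i=1$, and start from rest. The exact code for a penalty $\hat{\vv s}$ is $(\vv x-\lambda_1\hat{\vv s})^+$.
\begin{itemize}
\item Let $N=1$, $x=1$, $\lambda_1=0.1$ and $H=2$. The printed factor gives $\Delta_H=0.1$. Here $a(t)\le0.45$ and $a(t)\to0.45$, whereas $|\hat s-1|<1/2$ forces $\hat a>0.85$.
\item Let $N=5$, all $x_i=2$, $\lambda_1=1$ and $H=I+\Delta_H$, where $(\Delta_H)_{1j}=1/5$ for $j\ge2$ and the other entries vanish. The largest column sum is $1/5$. Here $\|\vv a(t)\|_\infty\le1$ and $a_1(t)\to1/5$, whereas $|\hat s_1-1|<1/2$ forces $\hat a_1>1/2$.
\end{itemize}
To check these rates, note that from rest $n_i(t)=\lfloor\theta_i^{-1}\max_{r\le t}\int_0^r\mu_i\rfloor$. For a coding neuron $\int_0^r\mu_i\le(x_i-\lambda_1)r$, which gives the upper bounds. If $\int_0^t\mu_i=ct+O(1)$ with $c>0$, then $n_i(t)=ct/\theta_i+O(1)$, so the neuron has bounded gaps and contributes bounded currents to its targets. Both networks are acyclic. Applying this observation and \eqref{eq:balance} to the neurons in order gives (A1), (A2) and the stated limits.

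\section{Additional Result: Boundedness of the Currents}
\label{app:bounded}

Lin and Tang observe informally that inhibition should cancel the feedback when $H=FB$ and $\gamma<1$ \cite[Section 3.3]{lt}. A proof has to account for the extra delay of the feedback, which passes through two synapses.

\begin{appxthm}
If $\gamma FB\le\delta H$ for some $\delta\in[0,1)$, then the network of Appendix~\ref{app:network} satisfies (A1).
\end{appxthm}

\begin{proof}
Here $\bb\mu$, $\bb\rho$ and $\vv n$ refer to the coding layer, $\vv m$ counts the input spikes, and $O(1)$ means bounded on $[0,\infty)$. Define $(Ag)(t)=\int_0^te^{-(t-r)}g(r)\,dr$. The operator $A$ preserves order and boundedness, and maps $t$ to $t+O(1)$. Since $\vv n$ is non-negative and non-decreasing, $A^2\vv n\le A\vv n\le\vv n$. Put
\[
\vv q=\gamma^c(F\vv x-\lambda_1\vv s),\qquad Q=H-\gamma FB,\qquad
\vv z(t)=t\vv q-Q\vv n(t),\qquad K=\frac{\delta}{1-\delta}.
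\]
The hypothesis gives $Q\ge(1-\delta)H$, and so $\gamma FB\le KQ$.

We first bound $\vv z$ from above. Solve the current equation in \eqref{eq:model} and integrate it. Since the input potentials are bounded, this gives
\begin{align*}
\vv m&=\gamma^ct\vv x+\gamma BA\vv n+O(1),\\
\bb\rho&=-\gamma^c\lambda_1t\vv s+FA\vv m-WA\vv n-\Theta\vv n+O(1)
\ \ge\ \vv z-\gamma FB(\vv n-A^2\vv n)+O(1).
\end{align*}
The potentials are bounded above, and therefore
\[
\vv z\le KQ(\vv n-A^2\vv n)+O(1)=K(A^2\vv z-\vv z)+O(1).
\]
Fix $i$ and $T$, and let $Z=\sup_{[0,T]}z_i$. This is finite and at least $z_i(0)=0$, so $A^2z_i\le Z$ on $[0,T]$. The last display yields $(1+K)Z\le KZ+c$ with $c$ independent of $T$. Thus $z_i\le c$ at all times.

Next, add the two equations \eqref{eq:model} for the coding layer and integrate:
\[
\bb\mu+\bb\rho=-\gamma^c\lambda_1t\vv s+F\vv m-H\vv n+O(1)\le\vv z+O(1).
\]
So there is a $c'>0$ with $\mu_i\le c'$ whenever $\rho_i\ge0$. Between consecutive spikes the potential must climb from $0$ to $\theta_i$, which takes time at least $\theta_i/c'$. A spike train with gaps bounded below has bounded convolution with $e^{-t}$, so the input currents are bounded. The input spikes then also have gaps bounded below, and the coding currents are bounded in turn.
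\end{proof}

\end{document}
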